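\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\const}{\mathrm{const}}
\newcommand{\half}{\tfrac12}

\title{\bf Smoothing with a State-Dependent Variance Is NP-Hard\\ for a Fixed Two-Dimensional Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kalman smoother finds the maximum a posteriori (MAP) state sequence of a linear Gaussian model with effort linear in the number of measurements. Aravkin and Burke extended the formulation to state-dependent covariances, with a method whose linear algebra has the same cost and whose cluster points are stationary. We show that, unless P$=$NP, no polynomial-time method reaches the MAP estimate, even for the model of their numerical example. That model is time invariant, with two states, linear dynamics, and one sensor whose inverse standard deviation is affine in the velocity. We keep it fixed, so the only input is the list of measurements, written in binary. Locating the MAP estimate to within any constant distance is NP-hard, and so is deciding whether it trusts or discards a given measurement. The same holds when the dependence on the state is arbitrarily weak. The optimal value can be approached within $\epsilon$ in time polynomial in the input size and $1/\epsilon$, and under the Exponential Time Hypothesis a power of $1/\epsilon$ is necessary. The hard inputs contain exponentially large outliers.
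\end{abstract}

\section{Introduction}

For a linear system with Gaussian errors of known covariance, the Kalman filter and smoother \cite{kalman,RTS} return the most probable state sequence after two passes over the data. Reading the smoother as a least squares solver has led to extensions for nonlinear models \cite{Bell}, constraints, and robust losses \cite{survey}. Each of them keeps the block tridiagonal structure that makes an iteration cheap.

Some sensors have an accuracy that depends on the quantity being estimated \cite{Zehnwirth}. Aravkin and Burke \cite{AB} derived the {\it maximum a posteriori} (MAP) objective for this situation and proposed a generalized Gauss-Newton method for it. They proved that cluster points of the method are stationary, and that each of its linear systems costs as much as one classic smoothing pass. In their experiment a position sensor becomes useless as the velocity approaches a critical value. They observe that the main difficulty there is to tell the reliable measurements from the unreliable ones. It is natural to ask whether a better method could find the MAP estimate itself at a comparable cost, at least for a model this simple.

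Several hardness results for chain-structured problems are known. Lerner and Parr \cite{LP} proved that inference is NP-hard in polytree networks with both discrete and Gaussian variables. Del Pia and Khajavirad \cite{DK} recently proved strong NP-hardness of minimization over the unit cube, for quartics whose interaction graph is a path and for quadratics of treewidth two. In these reductions the network or the objective is designed for the instance at hand. A smoothing problem offers much less freedom: the dynamics and the sensor are given, they are the same at every time, and only the measurements vary. The earlier results therefore do not settle the complexity of any particular smoother.

In this paper, we prove NP-hardness for the model of the experiment in \cite{AB}, with no change to its dynamics, covariances or sampling interval. To our knowledge, no hardness result was known for a fixed model with state-dependent covariance. The main ingredient is an explicit pattern of measurements that has two equally good explanations, and whose two explanations look the same from outside to first order. Many copies of the pattern give exponentially many tied state sequences. A small change in the data then ranks these sequences by the value of a {\sc Partition} objective. We complement the lower bound with an approximation scheme, obtained from classical dynamic programming on a grid \cite{LarsonPeschon}; see \cite{BM} for related schemes in polynomial optimization.

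Section~\ref{sec:model} describes the model and states the results. Section~\ref{sec:cells} splits the objective into small cells and introduces the two kinds of cell we need. In Section~\ref{sec:ref} we assemble them into a problem with exponentially many minimizers and study its perturbations. Section~\ref{sec:encode} completes the reduction. The longer verifications are collected in the appendix.

\section{Smoothing with a State-Dependent Measurement Variance}
\label{sec:model}

The state $x_k=(x_{1,k},x_{2,k})$ consists of a velocity and a position. For $k=1,\dots,N$, the increment $x_k-Gx_{k-1}$ is $N(0,Q)$, and the residual $z_k-x_{2,k}$ given the state is $N(0,R(x_k))$, where
\begin{equation}\label{eq:model}
G=\begin{bmatrix}1&0\\ \Delta&1\end{bmatrix},\qquad
Q=\begin{bmatrix}\Delta&\Delta^2/2\\ \Delta^2/2&\Delta^3/3\end{bmatrix},\qquad
R^{-1/2}(x_k)=3-\beta x_{1,k}.
\end{equation}
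The extended MAP objective of \cite{AB} is
\begin{equation}\label{eq:K}
K(x)=\sum_{k=1}^N\Big[\half\|x_k-Gx_{k-1}\|^2_{Q^{-1}}
+\half(3-\beta x_{1,k})^2(z_k-x_{2,k})^2-\log(3-\beta x_{1,k})\Big],
\end{equation}
on the domain where every $3-\beta x_{1,k}$ is positive. The experiment in \cite{AB} has $\beta=1$ and $100$ equally spaced times in $[0,4\pi]$, so $\Delta\approx0.13$. The choice $\beta=0$ gives a classic smoother.

We fix $\Delta>0$, $\beta>0$ and the initial state $x_0$. They may be any real numbers whose first $b$ bits can be computed in time polynomial in $b$. The input is the list of rational numbers $z_1,\dots,z_N$, written in binary. A sequence $x$ is {\it $\epsilon$-optimal} if $K(x)\le\min K+\epsilon$.

The NP-complete problem {\sc Partition} \cite{Karp} asks, for nonnegative integers $a_1,\dots,a_m$, whether $\sum_j\sigma_ja_j=0$ for some signs $\sigma_j=\pm1$. By appending zeros, we may assume that $a_j\le2^m$ and that $m$ exceeds any given constant.

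\begin{theorem}[Hardness]\label{thm:hard}
Suppose $0<\beta\Delta^2\le1$, and fix $\Lambda>1$. There are a constant $C$ and a polynomial-time algorithm with the following property. Given integers $0\le a_1,\dots,a_m\le2^m$ with $m\ge C$, it produces $N=11m+8$ rational measurements of $O(m)$ bits each, such that at time $k^*=9m+6$ every $2^{-Cm}$-optimal sequence satisfies
\[
R^{-1/2}(x_{k^*})>\Lambda\ \text{ if a partition exists},\qquad
R^{-1/2}(x_{k^*})<1/\Lambda\ \text{ otherwise}.
\]
\end{theorem}

It is thus NP-hard to tell whether the MAP estimate regards $z_{k^*}$ as almost exact or as almost worthless. The hypothesis covers the experiment in \cite{AB}, and it also allows arbitrarily small $\beta>0$.

\begin{corollary}\label{cor:hard}
Suppose $0<\beta\Delta^2\le1$, fix $\rho>0$, and let $b$ denote the input size. Unless $\mathrm{P}=\mathrm{NP}$, no algorithm always returns
\begin{enumerate}
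\item[(i)] a point within $\ell_\infty$ distance $\rho$ of a minimizer of $K$, in time polynomial in $b$; or
\item[(ii)] an $\epsilon$-optimal sequence, in time polynomial in $b$ and $\log(1/\epsilon)$.
\end{enumerate}
Under the Exponential Time Hypothesis (ETH), task (i) cannot be done in time $2^{o(N)}b^{O(1)}$, and task (ii) cannot be done in time $\epsilon^{-o(1)}b^{O(1)}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:hard}, with $\Lambda-1/\Lambda>2\beta\rho$ for (i) and $\epsilon=2^{-Cm}$ for (ii). Under ETH, 3-SAT cannot be solved in time subexponential in the number of variables plus clauses \cite{IPZ}. The standard reduction through {\sc Subset Sum} gives linearly many integers with linearly many bits. Hence {\sc Partition} with $a_j\le2^m$ cannot be solved in time $2^{o(m)}$.
\end{proof}

Polynomial dependence on $1/\epsilon$ can be achieved, however large the measurements are.

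\begin{theorem}[Approximation]\label{thm:approx}
For all fixed $\Delta,\beta>0$, the objective $K$ attains its minimum. For $0<\epsilon<1$, an $\epsilon$-optimal sequence can be computed in time $\epsilon^{-4}(b+\log(1/\epsilon))^{O(1)}$.
\end{theorem}

We prove Theorem~\ref{thm:approx} in the appendix. The next three sections prove Theorem~\ref{thm:hard}.

\section{Decomposing the Extended Objective}
\label{sec:cells}

Put $\lambda=\beta^2\Delta^4$, so that $0<\lambda\le1$ under the hypothesis of Theorem~\ref{thm:hard}, and change variables to
\[
u_k=\Delta^{3/2}(3-\beta x_{1,k}),\qquad
p_k=\Delta^{1/2}(3k\Delta-\beta x_{2,k}),\qquad
y_k=\Delta^{1/2}(3k\Delta-\beta z_k).
\]
Since $\|w\|^2_{Q^{-1}}=w_1^2/\Delta+12(w_2-\Delta w_1/2)^2/\Delta^3$, we have $\lambda K=J+\const$, where
\begin{equation}\label{eq:J}
\begin{aligned}
J&=E+\sum_{k=1}^N\big[\half u_k^2(y_k-p_k)^2-\lambda\log u_k\big],\\
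E&=\sum_{k=1}^N\Big[\half(u_k-u_{k-1})^2+6\Big(p_k-p_{k-1}-\frac{u_k+u_{k-1}}2\Big)^2\Big].
\end{aligned}
\end{equation}

A gross outlier forces $u_k$ to be nearly zero. We place outliers at selected times, called {\it stops}, and call the other times {\it ordinary}. At a stop write $y_k=1/\nu_k$ and $u_k=\nu_kv_k$, with $\nu_k>0$. After we drop the constant $-\lambda\log\nu_k$, the measurement term becomes
\begin{equation}\label{eq:stop}
\half v_k^2(1-\nu_kp_k)^2-\lambda\log v_k .
\end{equation}
Denote the resulting objective by $I(w;d)$. The variable $w$ lists $(u_k,p_k)$ at ordinary times and $(v_k,p_k)$ at stops. The data vector $d$ lists $y_k$ at ordinary times and $\nu_k$ at stops. Apart from logarithms that do not involve $d$, the function $I$ is a polynomial of bounded degree in $(w,d)$. In particular it is defined at $\nu=0$.

At $\nu=0$ each $v_k$ decouples and has optimal value $\sqrt\lambda$. The terms between two consecutive stops form a {\it cell}, which meets the rest of the problem only through the positions $q,q'$ at these stops. As in Lagrangian decomposition, we add $Fq-F'q'$ to the cell and minimize over all of its variables, including $q$ and $q'$. We call the multipliers $F,F'$ {\it tensions}. The {\it stiffness} of a cell at a nondegenerate minimizer is the $2\times2$ Schur complement $B$ of its Hessian onto $(q,q')$. If $H$ is the Hessian in any local coordinates and $L$ is the Jacobian of $(q,q')$ in those coordinates, then
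\begin{equation}\label{eq:compliance}
B^{-1}=LH^{-1}L^T .
\end{equation}

\subsection{Links}

A {\it link} is a cell with one ordinary time, having state $(u,p)$ and measurement $y$. Put $r=p-y$, $e=p-q-u/2$, $e'=q'-p-u/2$ and $\bar F=(F+F')/2$. Up to a constant, the link with its tensions equals $(6e^2-Fe)+(6e'^2-F'e')+L_1(u,r)$, where
\[
L_1(u,r)=u^2-\bar Fu+\half u^2r^2-\lambda\log u-(F'-F)r .
\]
If $F'\ne F$, this function is unbounded below. The logarithm nevertheless allows a link to absorb a small change of tension over a long range of positions.

\begin{lemma}\label{lem:link}
Fix $C_1,C_2>0$. There is $c_0>0$ such that the following holds for all large $m$, whenever $0\le\bar F\le C_1$ and $|F'-F|\le C_1/m$. On $\{u>0,\ |r|\le C_2m\}$, the function $L_1$ has a unique minimizer. It is the unique stationary point near $(\bar u,0)$, where $\bar u=(\bar F+\sqrt{\bar F^2+8\lambda})/4$. On this set,
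\[
L_1-\min L_1\ge c_0\min\{1,\dist^2\},
\]
where $\dist$ is the distance to the minimizer. The stiffness has eigenvalues in $[c_0,1/c_0]$. If $\bar F\ge16$, then $|B_{12}|\ge c_0$. If $F=F'$, then the minimizer is $(\bar u,0)$ and $B_{11}=B_{22}$.
\end{lemma}

\begin{proof}
First let $F=F'$. The unique global minimizer is $(\bar u,0)$, with Hessian $\diag(2+\lambda/\bar u^2,\bar u^2)$. With $\tilde u=u\sqrt{1+r^2}$,
\[
L_1\ge\half\tilde u^2-\lambda\log\tilde u+\tfrac\lambda2\log(1+r^2)-\half\bar F^2 .
\]
So sublevel sets are compact in $\{u>0\}$, uniformly in $\bar F$. By \eqref{eq:compliance}, $B^{-1}$ has equal diagonal entries, and its off-diagonal entry is $\bar u^{-2}-(8+4\lambda/\bar u^2)^{-1}$. If $\bar F\ge16$, then $\bar u\ge8$ and this entry is at most $1/64-1/9$.

In general, $|(F'-F)r|\le C_1C_2$ on the given range. Hence $L_1\ge L_1(\bar u,0)+1$ outside a compact set independent of $m$. On that compact set the added term is $O(1/m)$ in the $\mathcal C^2$ norm. All the claims follow from nondegeneracy and continuity.
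\end{proof}

\subsection{Switches}

A {\it switch} is a cell with two ordinary times, labelled $1$ and $2$, and equal tensions $F'=F$. Put
\[
Y=y_2-y_1,\quad r_1=y_1-p_1,\quad r_2=p_2-y_2,\quad h_i=r_i+u_i/2,
\]
and define $e,e'$ by
\begin{equation}\label{eq:ends}
q=y_1-h_1-e,\qquad q'=y_2+h_2+e' .
\end{equation}
Up to a constant, the switch with its tensions equals $(6e^2-Fe)+(6e'^2-Fe')+L_2$, where
\[
L_2=u_1^2+u_2^2-u_1u_2+6\Big(Y+r_1+r_2-\frac{u_1+u_2}2\Big)^2
+\sum_{i=1}^2\big[\half u_i^2r_i^2-\lambda\log u_i-Fh_i\big].
\]
We use a one-parameter family of switches. For $0<\kappa\le1/3$, let
\begin{equation}\label{eq:family}
\begin{gathered}
c=\half\Big(3+\sqrt{9+\lambda/(1+\kappa)}\Big),\qquad \omega=\sqrt{\kappa c},\qquad
S=2\Big(\frac c\omega+\omega\Big),\qquad P=2S\omega,\\
D=\sqrt{S^2-4P}=2\sqrt{c(1+\kappa)(1-3\kappa)/\kappa},\qquad
F=2S,\qquad Y=\frac{S(1-\omega^2)}6+2\omega .
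\end{gathered}
\end{equation}
Note that $F\ge16$. The two {\it settings} $\sigma=\pm1$ of the switch are the points
\begin{equation}\label{eq:settings}
u_1=\frac{S+\sigma D}2,\quad u_2=\frac{S-\sigma D}2,\quad
r_1=\frac{u_2^2}{2S},\quad r_2=\frac{u_1^2}{2S},\quad e=e'=\frac F{12}.
\end{equation}
Each setting trusts one of the two measurements more than the other. In both settings $h_1=h_2=(S^2-P)/(2S)$. By \eqref{eq:ends}, {\it the two settings have the same endpoints $q$ and $q'$}. The family \eqref{eq:family} was chosen to produce this coincidence.

For example, take $\kappa=1/12$ and let $\lambda\to0$. Then $S=P=13$, and the setting $\sigma=1$ has $(u_1,r_1)\approx(11.91,0.05)$ and $(u_2,r_2)\approx(1.09,5.45)$, with $h_1=h_2=6$.

\begin{lemma}\label{lem:switch}
Let $0<\lambda\le1$, and let $\kappa\in(0,1/3)$ be sufficiently close to $0$ or to $1/3$.
\begin{enumerate}
\item[(i)] The two settings are the global minimizers of $L_2$, and
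$L_2-\min L_2\ge c_0D^2\min\{1,\dist^2\}$,
where $\dist$ is the distance to the nearer setting. The constant $c_0>0$ can be kept fixed as $\kappa\to1/3$.
\item[(ii)] The stiffness in setting $\sigma$ has the form
\[
B^\sigma=\begin{bmatrix}b_0+\sigma\eta&b_1\\ b_1&b_0-\sigma\eta\end{bmatrix}.
\]
As $\kappa\to1/3$, it tends to a positive definite matrix with nonzero off-diagonal entry, and $\eta/D$ tends to a finite nonzero limit.
\item[(iii)] As $\kappa\to0$, we have $S+D\to\infty$ and $S-D\to0$, and eventually $\eta>0$.
\end{enumerate}
\end{lemma}

We verify this lemma in the appendix.

\section{Structure of the Reference Problem}
\label{sec:ref}

Fix $\kappa_0$ so small that Lemma~\ref{lem:switch} applies, that its value $\eta_0$ of $\eta$ is positive, and that the two values of $\Delta^{-3/2}u_1$ in \eqref{eq:settings} are above $2\Lambda$ and below $1/(2\Lambda)$. We call this the {\it large switch}, and write $D_0$ for its value of $D$. The {\it small switches} share a parameter $\kappa$ near $1/3$, to be chosen later. From now on $D$ and $\eta$ refer to them. Constants, including those in $O(\cdot)$, depend only on the model and on $\Lambda$. We take $m$ sufficiently large and $D$ sufficiently small.

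Times $1$ and $N$ are stops. Number the stops $0,\dots,5m+3$, let $q_i$ be the position at stop $i$, and let cell $i$ join stops $i-1$ and $i$. The cells and the tensions $F_i$ at the stops are as follows.
\begin{enumerate}
\item Among cells $1,\dots,3m+2$, cell $3j$ is a small switch with setting $\sigma_j$, for $j=1,\dots,m$, and the others are links. The tension is constant and equal to that of a small switch.
\item Cells $3m+3,\dots,4m+2$ are links, along which the tension moves in equal steps to that of the large switch.
\item Cell $4m+3$ is the large switch, with setting $\sigma_0$.
\item Cells $4m+4,\dots,5m+3$ are links, along which the tension falls in equal steps to $0$.
\end{enumerate}
Then $N=11m+8$, and the first ordinary time of the large switch is $k^*=9m+6$.

Because the last tension is zero, the added linear terms telescope. At $\nu=0$ we obtain
\begin{equation}\label{eq:split}
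\begin{aligned}
I=\const&+\big[6(q_0-p_0-u_0/2)^2-F_0q_0\big]+\sum_{\rm stops}\big[\half v_k^2-\lambda\log v_k\big]\\
&+\sum_i\big[\text{cell }i+F_{i-1}q_{i-1}-F_iq_i\big].
\end{aligned}
\end{equation}
The first bracket is minimized at $q_0=p_0+u_0/2+F_0/12$. Translating the measurements of a cell translates the positions in its minimizers. Working from left to right, we translate each cell so that its left endpoint agrees with the position already assigned to that stop. This does not depend on the settings, because both settings of a switch have the same endpoints.

This defines reference data $d^0$, with $\nu=0$, and a point $w^\sigma$ for every $\sigma=(\sigma_0,\dots,\sigma_m)\in\{\pm1\}^{m+1}$. All these points have the same value $I_0=I(w^\sigma;d^0)$. Each cell has bounded extent and bounded cost, so $I_0$, $\|d^0\|_\infty$ and $\|w^\sigma\|_\infty$ are $O(m)$.

\begin{lemma}\label{lem:ref}
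There are constants $C_0,c_0>0$ such that:
\begin{enumerate}
\item[(i)] if $0\le\nu_k\le m^{-4}$ at all stops and $I(w;d)\le I_0+1$, then $\|w\|_\infty<C_0m$;
\item[(ii)] if $\|w\|_\infty\le C_0m$, then $I(w;d^0)-I_0\ge c_0D^2\min\{1,\min_\sigma\|w-w^\sigma\|^2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Cauchy-Schwarz, all $u_k$ and $|p_k|$ are at most $U=CN^{3/2}\sqrt{1+E}$, for a constant $C\ge1$. If $\nu_k|p_k|\le1/2$, the term \eqref{eq:stop} is at least $v_k^2/8-\lambda\log v_k$, which is bounded below. Otherwise $v_k=u_k/\nu_k\le2U^2$. Hence $E\le O(m)+O(m\log U)$. This gives $E=O(m\log m)$ and $U=o(m^4)$, so in fact $\nu_k|p_k|\le1/2$ at every stop.

Let $E'=E+\sum_{\rm stops}v_k^2+\sum_{\rm ordinary}u_k^2$. Every ordinary time $k$ is next to a stop $k'$, and $u_k^2\le2v_{k'}^2+2(u_k-u_{k'})^2$. Therefore $E+\sum v_k^2/8\ge2c_1E'$ for a constant $c_1>0$. As $c_1t^2-\lambda\log t$ is bounded below, $I\ge c_1E'-O(m)$, and so $E'=O(m)$. It follows that $\sum(p_k-p_{k-1})^2=O(m)$, and then that $|p_k|=O(m)$.

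(ii) Every link has $|r|=O(m)$ and $|F'-F|=O(1/m)$. Apply Lemmas~\ref{lem:link} and~\ref{lem:switch}(i) to the cells in \eqref{eq:split}, use strong convexity for the remaining terms, and add.
\end{proof}

The reference problem therefore has exactly $2^{m+1}$ global minimizers. We now break the tie. Let $\alpha_i\in\mathbb R$ be zero unless $i\le3m+2$ and cell $i$ is a link. Let $\tau_i\ge1$ for each stop $i$. Define $d(\varepsilon)$ from $d^0$ by adding $\varepsilon\alpha_i$ to the measurement of link $i$ and by setting $\nu=\varepsilon^2\tau_i$ at stop $i$.

Write $B_i^\sigma$ for the stiffness of cell $i$ at $w^\sigma$, and put
\begin{equation}\label{eq:Q}
\mathcal Q(\sigma)=\min_t\ 6t_0^2+\frac12\sum_i
\begin{bmatrix}t_{i-1}-\alpha_i\\ t_i-\alpha_i\end{bmatrix}^TB_i^\sigma
\begin{bmatrix}t_{i-1}-\alpha_i\\ t_i-\alpha_i\end{bmatrix},
\end{equation}
\begin{equation}\label{eq:V}
V(\sigma)=\mathcal Q(\sigma)-\frac{\sqrt\lambda}2\Big[\sigma_0D_0(\tau_{4m+2}-\tau_{4m+3})
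+D\sum_{j=1}^m\sigma_j(\tau_{3j-1}-\tau_{3j})\Big].
\end{equation}

\begin{lemma}\label{lem:expand}
Let $\Gamma\ge\max\{m,1/D,\|\alpha\|_\infty,\|\tau\|_\infty\}$. Suppose $0<\varepsilon\le\Gamma^{-C}$ for a sufficiently large constant $C$, and $\|d-d(\varepsilon)\|_\infty\le\varepsilon^3$. Let $\mathcal B_\sigma$ be the closed ball of radius $\varepsilon^{1/3}$ about $w^\sigma$. Then every $w$ with $I(w;d)\le\inf I(\cdot\,;d)+\varepsilon^3$ lies in some $\mathcal B_\sigma$, and
\[
\Big|\min_{\mathcal B_\sigma}I(\cdot\,;d)-I_1-\varepsilon^2V(\sigma)\Big|\le\Gamma^{O(1)}\varepsilon^3,
\]
where $I_1$ does not depend on $\sigma$.
\end{lemma}

\begin{proof}
Only the polynomial part of $I$ involves $d$. So on $\|w\|_\infty\le C_0m+1$, replacing $d$ by $d^0$ changes $I$ by at most $\Gamma^{O(1)}\varepsilon$, and replacing $d$ by $d(\varepsilon)$ changes it by at most $\Gamma^{O(1)}\varepsilon^3$. A point $w$ as in the statement thus has $I(w;d)\le I_0+\Gamma^{O(1)}\varepsilon$. By the two parts of Lemma~\ref{lem:ref}, it is within $\Gamma^{O(1)}\varepsilon^{1/2}\le\varepsilon^{1/3}$ of some $w^\sigma$.

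The coordinates $u_k$ and $v_k$ of $w^\sigma$ are bounded away from zero. On $\mathcal B_\sigma$, Taylor's theorem gives
\[
|I(w^\sigma+h;d(\varepsilon))-I_0-\mathcal P_\sigma(h,\varepsilon)|\le\Gamma^{O(1)}(\|h\|+\varepsilon)^3,
\]
where $\mathcal P_\sigma$ is a quadratic form with coefficients of size $\Gamma^{O(1)}$. There are no linear terms, because $w^\sigma$ is stationary, the shifted links have $r=0$, and $\nu$ is quadratic in $\varepsilon$. Lemma~\ref{lem:ref}(ii) gives $\mathcal P_\sigma(h,0)\ge c_0D^2\|h\|^2$, which dominates the remainder $\Gamma^{O(1)}\|h\|^3$ on the ball. Comparison with $h=0$ shows that both functions attain their minima where $\|h\|\le\Gamma^{O(1)}\varepsilon$. The minimum of $I$ on the ball is therefore $I_0+\varepsilon^2\min_h\mathcal P_\sigma(h,1)$, up to $\Gamma^{O(1)}\varepsilon^3$.

Now $\mathcal P_\sigma(h,1)$ is the sum of a second-order term in $(w,y)$ and the term $\sum_i\tau_i\partial_{\nu_i}I(w^\sigma;d^0)$. A cell is invariant under a joint translation of its positions and measurements. So minimizing the first term over the interior variables of the cells, and then over the displacements $t_i$ of the stops, gives \eqref{eq:Q}. For the second term, at a stop at time $1<k<N$,
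\[
\partial_\nu I(w^\sigma;d^0)=-\sqrt\lambda\,(u_{k-1}+u_{k+1}+F)-\lambda p_k ,
\]
where $F$ is the tension at that stop. Only the values $u_{k\pm1}$ inside a switch depend on $\sigma$, and the first and last stops are not next to a switch. Substituting \eqref{eq:settings} gives \eqref{eq:V}, up to a constant.
\end{proof}

No two switches share a stop. A suitable choice of $\tau$ therefore adds any desired linear function of $\sigma$ to $\mathcal Q$.

\section{Encoding Partition in the Measurements}
\label{sec:encode}

We now prove Theorem~\ref{thm:hard}. Influence decays exponentially along the chain, whereas {\sc Partition} needs an interaction $a_ia_j$ between every pair of switches. We compensate by tuning the effects of each switch on its left and on its right separately.

\subsection{Reduction to a tridiagonal system}

Let $\ell=4m+2$. Minimizing \eqref{eq:Q} over the $t_i$ with $i>\ell$ replaces the cells to the right of stop $\ell$ by a term $\half k_\pm t_\ell^2$, where the sign is that of $\sigma_0$. In terms of the stiffness of the large switch,
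\[
k_\pm=b_0\pm\eta_0-\frac{b_1^2}{b_0\mp\eta_0+k'},
\]
where $k'\ge0$ is the contribution of the last $m$ links. Hence
\[
\delta:=k_+-k_-=2\eta_0\Big(1-\frac{b_1^2}{(b_0+k')^2-\eta_0^2}\Big).
\]
Since $\eta_0>0$ and $b_1^2<b_0^2-\eta_0^2$, the number $\delta$ lies between two positive constants.

Set $\eta=0$ in the stiffness of each small switch, and let $T_\pm$ be the Hessian of the resulting quadratic in $(t_0,\dots,t_\ell)$. These matrices are tridiagonal. By Lemmas~\ref{lem:link} and~\ref{lem:switch}(ii), their eigenvalues and the absolute values of their entries next to the diagonal lie between positive constants. They differ only by $\delta$ in the last diagonal entry. The Sherman-Morrison formula gives
\begin{equation}\label{eq:SM}
T_+^{-1}=T_-^{-1}-\phi\phi^T,\qquad
\phi_i=\Big(\frac{\delta}{1+\delta(T_-^{-1})_{\ell\ell}}\Big)^{1/2}(T_-^{-1})_{i\ell}.
\end{equation}
Here $\|\phi\|=O(1)$ and $\phi_\ell$ is bounded away from zero. The vector $\phi$ solves the homogeneous three-term recurrence given by rows $0,\dots,\ell-1$ of $T_-$. Hence $|\phi_\ell|\le2^{O(m)}|\phi_0|$, and the vector $\psi_k=(T_-^{-1})_{0k}/\phi_0$ has norm $2^{O(m)}$.

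We use the classical product form of a tridiagonal inverse \cite{GK}:
\begin{equation}\label{eq:green}
(T_-^{-1})_{ik}=\phi_i\psi_k\quad(i\le k),\qquad
(T_-)_{k,k+1}(\phi_k\psi_{k+1}-\phi_{k+1}\psi_k)=1 .
\end{equation}
The first identity holds because entries $0,\dots,k$ of column $k$ obey the same recurrence as $\phi$. The second is the $(k,k)$ entry of $T_-T_-^{-1}$.

By the second identity, for $j=1,\dots,m$ there is a unique vector $f_j$ supported on $\{3j-1,3j\}$ with
\[
f_j^T\phi=a_j,\qquad f_j^T\psi=-a_j ,
\]
and $\|f_j\|\le2^{O(m)}$. By the first identity, $f_i^TT_-^{-1}f_j=-a_ia_j$ for $i<j$. Put $f_\sigma=\sum_{j\ge1}\sigma_jf_j$ and $\Sigma=\sum_{j\ge1}\sigma_ja_j$. Using \eqref{eq:SM}, we get
\begin{equation}\label{eq:forms}
f_\sigma^TT_-^{-1}f_\sigma=\Theta-\Sigma^2,\qquad
f_\sigma^TT_+^{-1}f_\sigma=\Theta-2\Sigma^2,
\end{equation}
where $\Theta=\sum_j(f_j^TT_-^{-1}f_j+a_j^2)$ does not depend on $\sigma$.

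\subsection{Choosing the shifts}

Let $Z_j$ be the diagonal matrix with $1$ at index $3j-1$, $-1$ at index $3j$, and zeros elsewhere. Put $Z_\sigma=\sum_{j\ge1}\sigma_jZ_j$. Restoring $\eta$ adds $\frac\eta2t^TZ_\sigma t$ to the quadratic.

We choose $\alpha$ so that the minimizer $\bar t$ at $\eta=0$ satisfies
\[
Z_j\bar t=f_j\quad(1\le j\le m),\qquad \bar t_0=0,\qquad \bar t_i=0\quad(i\ge3m+2).
\]
These conditions prescribe every coordinate except $\bar t_{3j+1}$, $0\le j\le m$. The stationarity equations beyond stop $3m+2$ hold trivially. Those at stops $3j,3j+1,3j+2$ form a linear system for $(\bar t_{3j+1},\alpha_{3j+1},\alpha_{3j+2})$. If the two links involved have stiffness with diagonal entries $g_0$ and off-diagonal entry $g_1$, the matrix of this system is
\[
\begin{bmatrix}g_1&-(g_0+g_1)&0\\ 2g_0&-(g_0+g_1)&-(g_0+g_1)\\ g_1&0&-(g_0+g_1)\end{bmatrix}.
\]
Its determinant $-2(g_0+g_1)^2(g_0-g_1)$ is bounded away from zero, because $g_0\pm g_1$ are the eigenvalues of the stiffness. So $\alpha$ and $\bar t$ exist and have size $2^{O(m)}$. Since $\bar t_\ell=0$, the minimizer and the minimum value at $\eta=0$ are the same for both signs of $\sigma_0$.

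Expanding about $\bar t$ gives
\[
\mathcal Q(\sigma)=\const+\frac\eta2\bar t^TZ_\sigma\bar t-\frac{\eta^2}2f_\sigma^T(T_\pm+\eta Z_\sigma)^{-1}f_\sigma .
\]
Replacing the inverse by $T_\pm^{-1}$ causes an error of at most $2^{O(m)}|\eta|^3$. All bounds so far are uniform in $\kappa$ near $1/3$. We now take $1-3\kappa=4^{-C_3m}$, with $C_3$ a large integer constant. Then $D$ and $|\eta|$ are both of order $2^{-C_3m}$, and the error is at most $\eta^2/16$.

The term $\frac\eta2\bar t^TZ_\sigma\bar t$ is linear in $\sigma$. Choose $1\le\tau_i\le2^{O(m)}$ in \eqref{eq:V} so as to cancel it and to add $-\sigma_0\eta^2/8$. By \eqref{eq:forms}, up to a common constant and an error of at most $\eta^2/16$,
\begin{equation}\label{eq:final}
V(\sigma)=\begin{cases}\eta^2\Sigma^2,&\sigma_0=+1,\\[2pt] \eta^2(\Sigma^2/2+1/4),&\sigma_0=-1.\end{cases}
\end{equation}
If a partition exists, the two lines have minima $0$ and $\eta^2/4$. Otherwise $\Sigma^2\ge1$ always, and the minimum of the second line is below that of the first by at least $\eta^2/4$. Consequently, any $\sigma$ with $V(\sigma)<\min V+\eta^2/8$ has $\sigma_0=+1$ exactly when a partition exists.

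\subsection{Completing the reduction}

Apply Lemma~\ref{lem:expand} with $\Gamma=2^{O(m)}$ and $\varepsilon=2^{-C_4m}$, where $C_4$ is a sufficiently large constant. The measurements described by $d(\varepsilon)$ have size $2^{O(m)}$, and $y_k\ge2$ at the stops. Round the corresponding $z_k$ to rationals with $O(m)$ bits, so that each $y_k$ moves by at most $\varepsilon^3$. Each $\nu_k$ then also moves by at most $\varepsilon^3$.

These rationals can be computed in polynomial time. The switches are explicit. A link has $r=(F'-F)/u^2$, where $u$ is the simple root near $\bar u$ of $2u-\bar F+(F'-F)^2/u^3-\lambda/u$, which can be found by bisection. The other steps are arithmetic operations, square roots and linear systems. All the quantities and inverses that occur are bounded by $2^{O(m)}$, so polynomially many bits of working precision suffice.

Since $\lambda\le1$, an $\varepsilon^3$-optimal sequence for $K$ is also $\varepsilon^3$-optimal for $I$. By Lemma~\ref{lem:expand}, it lies in a ball $\mathcal B_\sigma$ with
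\[
V(\sigma)\le\min V+\Gamma^{O(1)}\varepsilon<\min V+\eta^2/8 .
\]
So $\sigma_0=+1$ exactly when a partition exists. Finally, $R^{-1/2}(x_{k^*})=\Delta^{-3/2}u_{k^*}$, and $u_{k^*}$ is within $\varepsilon^{1/3}$ of the value of $u_1$ in the large switch with setting $\sigma_0$. The choice of $\kappa_0$ gives the two inequalities of Theorem~\ref{thm:hard}. \qed

\begin{remark}
The balls $\mathcal B_\sigma$ are disjoint. By Lemma~\ref{lem:ref}(ii), the objective on the boundary of each ball exceeds its value at the center. These instances therefore have at least $2^{m+1}$ local minimizers, all exponentially close to optimal in value. The method of \cite{AB} stops at any one of them, and at least $2^m$ of them disagree with the MAP estimate about $z_{k^*}$.
\end{remark}

\section{Conclusions}

State-dependent covariances leave the linear algebra of Kalman smoothing intact, but they change the complexity of the estimation problem. For the model \eqref{eq:model} with $0<\beta\Delta^2\le1$, the stationarity guarantee of \cite{AB} cannot be strengthened to a polynomial-time guarantee of locating the MAP estimate, unless P$=$NP. Accuracy $\epsilon$ in the objective is attainable at a cost polynomial in $1/\epsilon$, and under ETH only the degree of this polynomial can be improved.

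The lower bounds are asymptotic and concern the worst case. They use outliers of size $2^{O(N)}$, and we have not tried to make the constants small. The complexity for bounded measurements and the cost of reaching a stationary point are not addressed here.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:switch}(i)}

Put $X=c/\omega-\omega$. From \eqref{eq:family},
\[
P=4c(1+\kappa),\qquad c=3+\lambda/P<3.1,\qquad S=2X+4\omega,\qquad S^2-2P=2SX .
\]
Introduce the variables
\[
s=u_1+u_2,\quad \varpi=u_1u_2,\quad n=s^2-2\varpi,\quad \xi=r_1+r_2,\quad
\zeta=r_1-r_2+\xi s(u_1-u_2)/n .
\]
Then $r_1=\xi u_2^2/n+\zeta/2$ and $r_2=\xi u_1^2/n-\zeta/2$, so
\begin{equation}\label{eq:L2}
L_2=s^2-3\varpi+\frac{\xi^2\varpi^2}{2n}+\frac{n\zeta^2}8-\lambda\log\varpi
+6\Big(Y+\xi-\frac s2\Big)^2-F\Big(\xi+\frac s2\Big).
\end{equation}
Both settings have $(s,\xi,\varpi,\zeta)=(S,X,P,0)$. Let $L_2^*$ be their common value.

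\medskip\noindent{\it Elimination of $\varpi$.}
We replace $-\lambda\log\varpi$ by its tangent at $P$, which turns $-3\varpi$ into $-c\varpi$, and minimize over $t=\varpi/s^2$. This leads to the convex problem
\[
A(\xi)=\min_{0\le t\le1/4}\Big\{1-ct+\frac{\xi^2t^2}{2-4t}\Big\}
=\begin{cases}1-c/4+\xi^2/16,&\xi^2\le4c/3,\\ 1-g^2/2,&\xi^2\ge4c/3,\end{cases}
\]
where $g>0$ solves $c/g-g=|\xi|$. In the second case the minimizer is $t=g/(|\xi|+2g)$. At $\xi=X$ we have $g=\omega$ and $t=P/S^2$, so nothing is lost at the settings.

The function $A$ is even and $\mathcal C^1$, increases with $|\xi|$, and has values in $(0,1)$. For $\xi>2\sqrt{c/3}$, with $j=g^2/c<1/3$,
\[
A'=\frac{g^3}{c+g^2},\qquad A''=-\frac{j^2(3+j)}{(1+j)^3}\ge-\frac5{32}.
\]
In particular $A(X)=1-\omega^2/2$ and $SA'(X)=2\omega^2$. Also $12(Y+X-S/2)=2S(1-\omega^2)$ and $F=2S$. These identities show that
\[
s^2A(\xi)+6(Y+\xi-s/2)^2-F(\xi+s/2)
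\]
is stationary at $(S,X)$. For $\xi\ne X$ define
\[
A_1=S\,\frac{A(\xi)-A(X)}{\xi-X},\qquad A_2=S\,\frac{2\omega^2-A_1}{\xi-X}.
\]
Expanding exactly about $(S,X)$, we obtain
\begin{equation}\label{eq:lower}
\begin{aligned}
L_2-L_2^*\ge{}&\big(A(\xi)+\tfrac32\big)(s-S)^2-2(3-A_1)(s-S)(\xi-X)+(6-A_2)(\xi-X)^2\\
&+\lambda\Big(\frac\varpi P-1-\log\frac\varpi P\Big)+\frac{n\zeta^2}8 .
\end{aligned}
\end{equation}
When $\xi=X$, the terms containing $A_1,A_2$ are absent. The coefficients are bounded as long as $S$ is bounded. So the first line is uniformly positive definite in $(s-S,\xi-X)$ if
\[
\Phi(\xi)=\big(A(\xi)+\tfrac32\big)(6-A_2)-(3-A_1)^2
\]
has a positive lower bound on $\xi\ne X$. We prove such a bound at both ends of the family.

\medskip\noindent{\it The value $\kappa=1/3$.}
Put $\gamma=\omega^2=c/3$ and $\theta=\gamma-1$. Then $S=8\omega$, $X=2\omega$ and $\lambda=48\gamma\theta$, so $0<\theta\le1/48$. There are three ranges.

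If $-X\le\xi<X$, then $0\le A_1\le2\gamma$ and $A_2=-4\gamma$. So $\Phi\ge\frac32\cdot10-9=6$.

If $\xi<-X$, put $\vartheta=S/(X-\xi)\le2$ and $\mu=-A_1=\vartheta(A(\xi)-A(X))$. Then $0\le\mu\le\vartheta\gamma/2\le\gamma$, and $-A_2=\vartheta(2\gamma+\mu)\ge4\mu$. Since $A+\frac32\ge(5-\gamma)/2>1.9$,
\[
\Phi\ge1.9(6+4\mu)-(3+\mu)^2=2.4+1.6\mu-\mu^2\ge2 .
\]

If $\xi>X$, write $g=t\omega$ with $0<t<1$. Then $\xi-X=\omega(1-t)(3+t)/t$, and
\[
A+\frac32=\frac{5-\gamma t^2}2,\qquad A_1=\frac{4\gamma t(1+t)}{3+t}\le2\gamma,\qquad
A_2=\frac{16\gamma t(3+2t)}{(3+t)^2}\le5\gamma .
\]
With $\gamma=1$, these formulas give
\[
\Phi=\frac{54-12t-21t^2-2t^3-3t^4}{(3+t)^2}\ge1\qquad(0\le t\le1).
\]
Raising $\gamma$ to $1+\theta$ does not increase $(3-A_1)^2$, and lowers the product $(A+\frac32)(6-A_2)$ by at most $(3+\frac{25}2)\theta<1/3$. So $\Phi\ge2/3$ in all three ranges.

\medskip\noindent{\it Values of $\kappa$ near $1/3$.}
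Take any sequence of pairs $(\kappa,\xi)$ with $\kappa\to1/3$ and with $\xi$ convergent in $[-\infty,\infty]$. If the limit is infinite, then $A\to1$ and $A_1,A_2\to0$, so $\Phi\to6$. If it is finite and different from the limit of $X$, continuity gives $\lim\Phi\ge2/3$. If it equals the limit of $X$, then $A\to1-\gamma/2$ and $A_1\to2\gamma$. Moreover $A''\ge-5/32$ almost everywhere, so $A_2\le5S^2/64\to5\gamma$. These are the values at $t=1$ above, and hence $\liminf\Phi\ge2/3$. Therefore $\Phi\ge1/2$ for all $\xi\ne X$ once $\kappa$ is close enough to $1/3$.

\medskip\noindent{\it Values of $\kappa$ near $0$.}
Here $\omega\to0$, $X\to\infty$ and $S/X\to2$. Since $g\le c/|\xi|$, the functions $1-A$, $A'$ and $A''$ are $O(|\xi|^{-2})$, $O(|\xi|^{-3})$ and $O(|\xi|^{-4})$ for large $|\xi|$. So $1-A$, $A_1$ and $A_2$ tend to zero uniformly on $\xi\ge X/2$.

On $\xi<X/2$, the ratio $\vartheta=S/(X-\xi)$ is bounded. It tends to $2$ uniformly on $|\xi|\le\sqrt X$, and $1-A$ tends to zero uniformly elsewhere. We have $A_1=\vartheta(A(X)-A(\xi))$ and $A_2=\vartheta(A_1-2\omega^2)$. Thus, uniformly in all $\xi\ne X$,
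\[
A_1=2(1-A)+o(1),\qquad A_2=4(1-A)+o(1),
\]
and so
\[
\Phi=(A+\tfrac32)(2+4A)-(1+2A)^2+o(1)=2+4A+o(1)\ge1 .
\]

\medskip\noindent{\it Growth.}
By \eqref{eq:lower}, the settings are global minimizers. Suppose $L_2-L_2^*=\varepsilon^2$, with $\varepsilon$ below a small constant. Using $n\ge s^2/2$, we see from \eqref{eq:lower} that $(s,\xi,\varpi,\zeta)$ is within $O(\varepsilon)$ of $(S,X,P,0)$. Hence
\[
\big||u_1-u_2|-D\big|\le|s^2-4\varpi-D^2|/D=O(\varepsilon/D).
\]
Since $r_1,r_2$ are smooth functions of $(u_1,u_2,\xi,\zeta)$, the distance to the nearer setting is $O(\varepsilon/D)$. All constants are uniform as $\kappa\to1/3$. This proves (i). \qed

\subsection{Proof of Lemma~\ref{lem:switch}(ii) and (iii)}

By (i), the Hessian $H$ of $L_2$ at either setting is positive definite. Let
\[
W_{ij}=\tfrac1{12}\delta_{ij}+\nabla h_i^TH^{-1}\nabla h_j\qquad(i,j=1,2).
\]
By \eqref{eq:compliance} and \eqref{eq:ends}, $W$ equals $(B^\sigma)^{-1}$ with the sign of the off-diagonal entry reversed. Its eigenvalues are at least $1/12$. Exchanging the indices $1$ and $2$ preserves $L_2$ and exchanges the settings. This gives the stated form of $B^\sigma$, with
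\[
2\sigma\eta=\frac{W_{22}-W_{11}}{\det W},\qquad b_1=\frac{W_{12}}{\det W}.
\]
From now on we take $\sigma=1$.

\medskip\noindent{\it The limit $\kappa\to1/3$.}
Put $\varrho=(u_1-u_2)^2/s^2$. Because $D>0$, we may use $(s/S,\xi/X,\varrho,\zeta)$ as local coordinates at the setting. Apart from $n\zeta^2/8$ and affine terms, \eqref{eq:L2} equals
\[
\frac{s^2(1+3\varrho)}4+\frac{s^2\xi^2(1-\varrho)^2}{16(1+\varrho)}-2\lambda\log s-\lambda\log(1-\varrho)+6\Big(\xi-\frac s2\Big)^2 .
\]
This expression is smooth across $\varrho=0$. We have $H=\diag(H_0,n/4)$, with $n\to32\gamma$. Using $(1-\varrho)^2/(1+\varrho)=1-3\varrho+4\varrho^2+O(\varrho^3)$ and $\lambda=48\gamma\theta$, we find that $H_0\to16\gamma M$, where
\[
M=\begin{bmatrix}16+8\theta&-2+4\theta&-6\theta\\ -2+4\theta&5+2\theta&-6-6\theta\\ -6\theta&-6-6\theta&8+11\theta\end{bmatrix}.
\]
Put $\mu=8-11\theta-55\theta^2-18\theta^3\in(0,8)$. The leading minors of $M$ are $16+8\theta$, $76+88\theta$ and $4\mu$, so $M$ is positive definite. Direct multiplication gives
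\begin{equation}\label{eq:solve}
M\begin{bmatrix}6+6\theta-9\theta^2\\ 40+73\theta+9\theta^2\\ 30+48\theta\end{bmatrix}
=\mu\begin{bmatrix}2\\1\\0\end{bmatrix}.
\end{equation}

Next,
\[
h_1+h_2=\xi+\frac s2,\qquad h_1-h_2=\zeta+(u_1-u_2)\chi,\qquad
\chi=\frac12-\frac{2\xi}{s(1+\varrho)},
\]
and $\chi$ vanishes at the setting. Let $v$ and $v'$ be the gradients of $\xi+s/2$ and $\chi$ in the first three coordinates. Then $v\to2\sqrt\gamma\,(2,1,0)^T$ and $v'\to\half(1,-1,1)^T$, and
\begin{align*}
W_{11}+W_{22}+2W_{12}&=\tfrac16+v^TH_0^{-1}v,\\
W_{11}+W_{22}-2W_{12}&=\tfrac16+4/n+D^2v'^TH_0^{-1}v',\\
W_{11}-W_{22}&=D\,v'^TH_0^{-1}v .
\end{align*}
So $W$ converges, and its limit is positive definite. By \eqref{eq:solve},
\[
4W_{12}\to\frac{52+85\theta-9\theta^2}{4\mu}-\frac1{8\gamma}>0,\qquad
\frac{W_{11}-W_{22}}D\to-\frac{4+19\theta+18\theta^2}{16\sqrt\gamma\,\mu}<0 .
\]
This proves (ii).

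\medskip\noindent{\it The limit $\kappa\to0$.}
Now $S\to\infty$ while $P$ stays bounded. So $u_1\to\infty$, $u_2=P/u_1\to0$, $r_1\to0$ and $r_2\to\infty$. Also $u_ir_i=Pu_{3-i}/(2S)$ is bounded.

In the coordinates $(u_1,r_1,u_2,r_2)$, the Hessian $H$ is a constant matrix plus the two diagonal blocks
\[
\begin{bmatrix}r_i^2+\lambda/u_i^2&2u_ir_i\\ 2u_ir_i&u_i^2\end{bmatrix}.
\]
The diagonal entries for $r_1$ and $u_2$ tend to infinity, and all other entries stay bounded. The principal block for $(u_1,r_2)$ tends to the Hessian of $u_1^2+6(r_2-u_1/2)^2$. By the block inversion formula, $H^{-1}$ tends to the inverse of this block, padded with zeros.

On the subspace $r_1=u_2=0$ we have $h_1=u_1/2$ and $h_2=r_2$, and the limiting form is $4h_1^2+6(h_2-h_1)^2$. Hence
\[
W\to\begin{bmatrix}1/12&0\\0&1/12\end{bmatrix}+\begin{bmatrix}20&-12\\-12&12\end{bmatrix}^{-1}
=\begin{bmatrix}5/24&1/8\\1/8&7/24\end{bmatrix}.
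\]
So $W_{22}>W_{11}$ for small $\kappa$, which proves (iii). \qed

\subsection{Proof of Theorem~\ref{thm:approx}}

We work with \eqref{eq:J}, which is valid for every $\lambda>0$. Note that $N\le b$ and $|y_k|\le2^{O(b)}$. The sequence $p_k=0$, $u_k=1/(1+|y_k|)$ has $J=O(Nb)$.

For every sequence that is at least as good, the bound $u_k\le|u_0|+\sqrt{2NE}$ gives
\[
E\le O(Nb)+\lambda N\log\big(|u_0|+\sqrt{2NE}\big),
\]
so $E=O(Nb)$. This bounds $u_k$ and $|p_k|$ by a polynomial in $b$. Returning to \eqref{eq:J}, we also bound the individual measurement terms. Thus there is $U=b^{O(1)}$ such that
\[
u_k,\quad |p_k|,\quad u_k|y_k-p_k|,\quad |\log u_k|\ \le\ U
\]
on this sublevel set. The set is compact, so a minimizer exists.

Use the coordinates $(\log u_k,p_k)$. The partial derivatives of $J$ are
\[
u_k\partial_{u_k}E+u_k^2(y_k-p_k)^2-\lambda,\qquad \partial_{p_k}E+u_k^2(p_k-y_k).
\]
Within $\ell_\infty$ distance $1$ of a minimizer, $u_k$ and $u_k|y_k-p_k|$ are $O(U)$, so these derivatives are $b^{O(1)}$. Take a grid of mesh $\epsilon/b^{O(1)}$ in $[-U,U]^2$. Some sequence of grid points is then $\epsilon/2$-optimal for $K$.

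The grid has $\epsilon^{-2}b^{O(1)}$ points, and each term of $J$ involves only two consecutive times. Dynamic programming finds the best grid sequence after $\epsilon^{-4}b^{O(1)}$ evaluations of these terms. It suffices to evaluate them to absolute accuracy $\epsilon/b^{O(1)}$. Both these evaluations and the conversion of the result to a rational sequence $x$ need only $(b+\log(1/\epsilon))^{O(1)}$ bits. \qed

\end{document}
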